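# The long-run power of SAFFRON and LORD: a law of large numbers and a phase transition for online FDR control

Claude

*Autonomous unpublished manuscript*

## Abstract

LORD and SAFFRON control the false discovery rate (FDR) along an infinite stream of $p$-values, but their power is known mainly from simulations. We determine their long-run behavior in the two-groups model with a concave alternative distribution. For spending sequences $\gamma_j\propto j^{-s}$ and regularly varying alternatives, apart from two boundary values of $s$, a run has only two possible fates: it makes finitely many discoveries, or its power converges to a positive constant. Which fates are possible is governed by a sharp phase transition. For Gaussian signals of mean $\mu$ and frequency $\pi_1$, the discoveries stop almost surely if $s>2$. If $1<s<2$, they stop almost surely exactly when $\mu\le\mu_c$, where $\mu_c=\sqrt{2(s-1)\log(1/\pi_1)}+o(1)$ as $\pi_1\to0$. We also prove that the long-run power of SAFFRON is non-decreasing in its parameter $\lambda$. With $\lambda=1/2$, it is at least that of LORD at level $\alpha/(1+\alpha)$, and at level $\alpha$ under an explicit condition.

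## 1 Introduction

A user of a multiple testing procedure needs to know how many of its discoveries will be false, and how many signals it will find. For the Benjamini–Hochberg (BH) procedure [1], both questions have precise answers. It controls the FDR, which is the expectation of the false discovery proportion (FDP). When the $p$-values are drawn from a mixture of nulls and signals, its power converges to a constant determined by a fixed-point equation [10], and the same holds for the adaptive Storey-BH procedure [21]. This constant is positive above a critical target level, which is zero for Gaussian signals [8].

In online testing, each hypothesis must be decided before the next one is seen. Alpha-investing [9] and its successors LORD [13, 17] and SAFFRON [18] do this by spending an error budget that is replenished by discoveries. Their error control has been studied extensively [19], and their power much less. Javanmard and Montanari [13] bounded the power of LORD from below by ignoring all discoveries except the latest. Chen and Arias-Castro [7] gave conditions under which LORD finds almost all signals in sparse models. Ramdas et al. [17] described *alpha-death*, in which the budget dwindles and discoveries cease. Hao et al. [12] showed that deterministic procedures can miss linearly many signals after a long run of nulls.

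Several basic questions appear to have remained open. Does the power of these algorithms converge, and is the limit random? When does alpha-death occur even though signals keep arriving at a constant rate? Is SAFFRON more powerful than LORD, as the simulations in [18] suggest, and how does its power depend on $\lambda$? The difficulty is that every test level depends on all earlier discoveries. The process has infinite memory, and making no discoveries at all is one of its equilibria.

This paper answers these questions for the algorithms as published. The central result is that there is at most one other equilibrium, and that under broad conditions every run which escapes alpha-death converges to it. We then locate the boundary between the two behaviors, and compare the equilibria of different algorithms. The results support the adaptive estimate behind SAFFRON. They also show that the aggressive spending sequences recommended with it can make alpha-death certain.

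Section 2 states the law of large numbers and the phase transition. Section 3 compares SAFFRON with LORD and Storey-BH, and Section 4 works out two standard models. Proofs are given in Section 5, and Section 6 lists what remains open.

## 2 Deriving the long-run power

### 2.1 The model and the two algorithms

Each hypothesis is non-null with probability $\pi_1=1-\pi_0\in(0,1)$. Its $p$-value is uniform if it is null and has distribution function $F$ otherwise, independently across hypotheses. Throughout, **$F$ is continuous and concave, with $F(0)=0$**. The $p$-values $P_1,P_2,\dots$ are thus i.i.d. with distribution function
$$G(u)=\pi_0u+\pi_1F(u).$$
We set $F=G=1$ on $[1,\infty)$.

Both algorithms use a level $\alpha\in(0,1)$, an initial wealth $W_0\in(0,\alpha)$, and a positive non-increasing sequence $\gamma=(\gamma_j)_{j\ge1}$ with sum one. They differ in when their clock ticks, and in how their test levels are scaled and capped. Here LORD means the version of [17], and $\lambda\in(0,1)$ is constant.

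| | tick $B_t$ | scale $\theta$ | cap $\bar\lambda$ |
|---|---|---|---|
| SAFFRON($\lambda$) | $\mathbf 1\{P_t>\lambda\}$ | $1-\lambda$ | $\lambda$ |
| LORD | $1$ | $1$ | $1$ |

For $i<t$, let $K(i,t)=\theta\,\gamma_{1+B_{i+1}+\dots+B_{t-1}}$. If $\tau_1<\tau_2<\cdots$ are the rejection times before $t$, then hypothesis $t$ is rejected when $P_t$ is at most
$$\alpha_t=\bar\lambda\wedge\Big(W_0K(0,t)+(\alpha-W_0)K(\tau_1,t)+\alpha\sum_{j\ge2}K(\tau_j,t)\Big).\tag{1}$$

Put $d=\mathbb E B_t$ and $\bar\pi=d/\theta$. For LORD, $\bar\pi=1$. For SAFFRON, $\bar\pi=(1-G(\lambda))/(1-\lambda)$ is the limit of Storey's estimate of $\pi_0$. It lies in $[\pi_0,1]$ and is non-increasing in $\lambda$.

We write $\mathcal R(n)$ for the rejections and $\mathcal H^1(n)$ for the non-nulls among the first $n$ hypotheses. The *survival* event $\mathcal S$ is the event that infinitely many rejections are made.

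### 2.2 A stationary run and a law of large numbers

To guess the limit, imagine that the algorithm has been running forever. Extend the $p$-values to all $t\in\mathbb Z$. Call a binary process *stationary* if it has the form $\zeta_t=f(P_t,P_{t-1},\dots)$ for a fixed measurable $f$. Such a process is ergodic. Define
$$x_t(\zeta)=\alpha\sum_{i<t}K(i,t)\zeta_i,\qquad(\Psi\zeta)_t=\mathbf 1\{P_t\le\bar\lambda\wedge x_t(\zeta)\}.$$

The map $\Psi$ is monotone. Starting from the all-ones process, the iterates $\Psi^k\mathbf 1$ therefore decrease to a stationary process $R^*$. Dominated convergence gives $R^*=\Psi R^*$, and every stationary $\zeta$ with $\zeta\le\Psi\zeta$ satisfies $\zeta\le R^*$. We call $R^*$ the *stationary run*. Its test level, discovery rate and power are
$$A=\bar\lambda\wedge x_0(R^*),\qquad\rho=\mathbb E\,G(A),\qquad\mathrm{Pow}=\mathbb E\,F(A).$$
These quantities do not involve $W_0$, and they are non-decreasing in $\alpha$. The *critical level* is $\alpha_c=\inf\{\alpha\in(0,1):\rho>0\}$, with $\inf\emptyset=1$.

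**Theorem 1.** *For both SAFFRON and LORD, and for every $\gamma$:*

*(a) Every stationary solution of $\zeta=\Psi\zeta$ equals either $0$ or $R^*$.*

*Suppose further that one of the following conditions holds:*

- *(A) $\gamma_j\asymp j^{-s}$ for some $s>1$, and $\alpha\ne\alpha_c$;*
- *(B) $j\,G(\gamma_j)\to\infty$.*

*Then we also have:*

*(b) Almost surely,*
$$\frac{|\mathcal R(n)|}{n}\to\rho\,\mathbf 1_{\mathcal S},\qquad\frac{|\mathcal R(n)\cap\mathcal H^1(n)|}{|\mathcal H^1(n)|}\to\mathrm{Pow}\cdot\mathbf 1_{\mathcal S}.$$

*(c) If $\rho>0$, then $\Pr(\mathcal S)>0$, and on $\mathcal S$ the FDP converges almost surely to $\pi_0\mathbb E[A]/\rho$. This limit is at most $\alpha\pi_0/\bar\pi$, with equality for LORD.*

*(d) Under (B), $\rho>0$ and $\Pr(\mathcal S)=1$.*

In words, the initial wealth and the luck of the early tests affect whether the algorithm survives. They have no effect on its limiting power once it does.

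### 2.3 The phase transition

Suppose that $F$ is regularly varying at zero with index $m\in(0,1]$, meaning that $F(\delta u)/F(u)\to\delta^m$ as $u\to0$ for every $\delta>0$. A Gaussian shift has $m=1$, and a $\mathrm{Beta}(m,k)$ alternative has index $m$.

**Theorem 2.** *Let $F$ have index $m$, and let $\gamma_j\asymp j^{-s}$ with $s>1$. For both SAFFRON and LORD:*

*(a) If $s<1/m$, then $\Pr(\mathcal S)=1$ and $\rho>0$ for every $\alpha$.*

*(b) If $1/m<s<1+1/m$, then $\alpha_c>0$. We have $\Pr(\mathcal S)=0$ for $\alpha\le\alpha_c$, and $0<\Pr(\mathcal S)<1$ for $\alpha>\alpha_c$. Moreover, $\alpha_c\to0$ if the non-null $p$-values are divided by $L\to\infty$.*

*(c) If $s>1+1/m$, then $\Pr(\mathcal S)=0$ for every $\alpha$ and $\pi_1$.*

*In all three cases and for every $\alpha$, almost surely either the number of discoveries is finite or $|\mathcal R(n)|/n\to\rho>0$.*

In particular, the number of discoveries cannot diverge at a sublinear rate, even at the critical level.

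## 3 Relationship to other procedures

### 3.1 LORD, and the choice of $\lambda$

Say that one algorithm *dominates* another, whose quantities are marked with primes, if both of the following hold:

- $\mathbb E\varphi(A)\ge\mathbb E\varphi(A')$ for every continuous, non-decreasing and concave $\varphi$.
- Its total number of discoveries over the infinite stream is stochastically at least as large.

Domination implies $\rho\ge\rho'$, $\mathrm{Pow}\ge\mathrm{Pow}'$ and $\Pr(\mathcal S)\ge\Pr(\mathcal S')$. When Theorem 1(b) applies, it therefore also orders the limits of the expected power.

**Theorem 3.** *Let all algorithms use the same arbitrary sequence $\gamma$.*

*(a) If $\lambda>\lambda'$, then SAFFRON($\lambda$) dominates SAFFRON($\lambda'$) with the same $\alpha$ and $W_0$.*

*(b) SAFFRON($\lambda$) at level $\alpha$ dominates LORD at level $\beta$ with initial wealth $W_0\beta/\alpha$, provided that*
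$$(1-\lambda)\alpha\le\beta\le\lambda\qquad\text{and}\qquad\beta\,\frac{1-G(\lambda)}{1-\lambda}\le\alpha\,(1-G(\beta)).\tag{2}$$
*For $\lambda\ge\alpha$, condition (2) always holds with $\beta=\alpha/(1+\alpha)$. It holds with $\beta=\alpha$ whenever $G(\alpha)\le1-\bar\pi$.*

Thus adaptivity can cost at most the difference between levels $0.05$ and $0.0476$. When $G(\beta)$ is small, it gains nearly the factor $1/\bar\pi$ that Storey-BH gains offline.

Some condition is needed for $\beta=\alpha$. Suppose that $\lambda\ge\alpha$, $\sum_jF(\gamma_j)<\infty$ and $\pi_1\to0$. The probability of no discovery then tends to $\prod_j(1+W_0\gamma_j)^{-1}$ for SAFFRON, which exceeds the limit $\prod_j(1-W_0\gamma_j)$ for LORD. Concavity of $G$ also matters, since SAFFRON is known to lose power when the nulls are conservative [22].

Part (a) concerns the infinite horizon. A larger $\lambda$ lowers the first test levels and slows the clock, so it need not help on a short stream.

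### 3.2 Storey-BH

Let $t^*=\max\{u\le\bar\lambda:\bar\pi u\le\alpha G(u)\}$. With the constants of LORD, this is the population threshold of BH [10]. With those of SAFFRON, it is the population threshold of Storey-BH [21]. The analogy between the two pairs of procedures drawn in [18] takes the following exact form.

**Proposition 1.** *We always have $\mathrm{Pow}\le F(t^*)$, with strict inequality if $\rho>0$ and $F$ is strictly concave. If some sequence $\gamma$ satisfies (B), then the supremum of $\mathrm{Pow}$ over such sequences equals $F(t^*)$.*

### 3.3 Self-exciting processes and percolation

Equation (1) is a discrete relative of a nonlinear Hawkes process. The standard stability theory [6] gives a unique equilibrium, so it cannot cover the case $\rho>0$, in which there are two. Monotone processes with infinite memory can also have several nonzero equilibria [5, 11], so Theorem 1(a) needs more than monotonicity.

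Our proofs adapt several ideas from elsewhere. The uniqueness proof follows ancestral lines, as in [11, 14], and the argument under (B) starts from the renewal comparison of [13]. For $m=1$, the boundary $s=2$ is that of one-dimensional long-range percolation, and our block argument is modeled on [2, 16]. The use of a finite criterion to settle the critical case follows [3]. Theorem 3 propagates directional concavity [20], much as submodularity is propagated in [15].

## 4 Examples

### 4.1 Testing with Gaussian observations

Let $P_t=\Phi(-Z_t)$, where $Z_t\sim N(0,1)$ under the null and $Z_t\sim N(\mu,1)$ with $\mu>0$ otherwise. Here BH has positive limiting power for all $\mu$, $\pi_1$ and $\alpha$.

**Theorem 4.** *Let $\gamma_j\asymp j^{-s}$. For both SAFFRON and LORD:*

*(a) If $s>2$, then $\Pr(\mathcal S)=0$ for every $\mu$.*

*(b) If $1<s<2$, there is a $\mu_c\in(0,\infty)$ such that $\Pr(\mathcal S)=0$ for $\mu\le\mu_c$, while $0<\Pr(\mathcal S)<1$ and $\rho>0$ for $\mu>\mu_c$.*

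*Now let $1<s<2$ and $\pi_1\to0$, with the parameters of the algorithm fixed.*

*(c) We have $\mu_c=\sqrt{2(s-1)\log(1/\pi_1)}+o(1)$.*

*(d) If $\mu=\sqrt{2r\log(1/\pi_1)}$ with $s-1<r<s$, then*
$$\mathrm{Pow}=\pi_1^{\kappa-1+o(1)},\qquad\text{where}\quad\kappa=\left(\frac{1+r}{\sqrt{sr}+\sqrt{r+1-s}}\right)^2.$$

The sequence proposed for LORD in [13] is $\gamma_j\propto\log(j\vee2)/(je^{\sqrt{\log j}})$. Since $\log(F(u)/u)\sim\mu\sqrt{2\log(1/u)}$, it satisfies (B) when $\mu>1/\sqrt2$. For such $\mu$ and small enough $\pi_1$, LORD with this sequence almost surely makes linearly many discoveries. SAFFRON with the customary $\gamma_j\propto j^{-1.6}$ almost surely makes finitely many. The spending sequence is the cause, since SAFFRON also survives if it is given LORD's sequence.

### 4.2 Testing with beta alternatives

The $\mathrm{Beta}(1/2,5)$ alternative of [18] has $m=1/2$. Survival is therefore certain for $s<2$ and impossible for $s>3$. Here $F(0.05)\approx0.515$ and $F(1/2)\approx0.990$. With $\alpha=0.05$ and $\lambda=1/2$, Theorem 3 shows that SAFFRON dominates LORD at the same level for every $\pi_1\ge0.1$.

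The Gaussian experiments of [18] use random means, so that a non-null observation has variance two. This also gives $m=1/2$. The resulting $F$ becomes concave when it is replaced by its chord on $[1/2,1]$, a change that affects neither LORD nor SAFFRON($1/2$). Hence alpha-death is impossible for $s<2$ in all the models simulated there.

## 5 Proofs

We write $\bar G(x)=G(\bar\lambda\wedge x)$ and $\mathcal F_t=\sigma(P_i:i\le t)$. Constants $c$ and $C$ may change from line to line. By concavity, $G$ is subadditive and $G(\delta u)\ge\delta G(u)$ for $\delta\le1$. The kernel $K(i,t)$ is non-decreasing in $i$, and satisfies $\theta\gamma_{t-i}\le K(i,t)\le1$.

Each value of the clock lasts for $1/d$ tests on average, and $K(i,0)$ is independent of $R_i^*$. Hence, for every function $h\ge0$,
$$\mathbb E\sum_{i<0}h(K(i,0))R_i^*=\frac\rho d\sum_{j\ge1}h(\theta\gamma_j).\tag{3}$$
In particular, $\mathbb EA\le\mathbb Ex_0(R^*)=\alpha\rho/\bar\pi$. Equality holds for LORD, whose levels never exceed $\alpha$.

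The *run seeded at $u$* has a rejection at $u$, has none earlier, and obeys $R_t=(\Psi R)_t$ for $t>u$. It depends only on the $p$-values after $u$. Induction on $t$ gives the following inclusions between rejection sets:

- A seeded run that rejects at $u$ contains the run seeded at $u$.
- The algorithm (1) is contained in the run seeded at $0$, and contains the run seeded at $\tau_j$ for every $j\ge2$.

Thus $\Pr(\mathcal S)>0$ if and only if a seeded run survives with positive probability.

The *state* of a run is the sequence $y=(y_1,y_2,\dots)$, where $y_j$ is the uncapped level it would use after $j-1$ further ticks without a rejection. This sequence is non-increasing and tends to zero.

### 5.1 Proof of Theorem 1(a)

Let $\zeta$ be a stationary solution, so that $\zeta\le R^*$, and suppose that it equals neither $0$ nor $R^*$. Put $x_t^*=x_t(R^*)$ and
$$Q(t,i)=\frac{\alpha K(i,t)R_i^*}{x_t^*},\qquad b_t=\frac{x_t(\zeta)}{x_t^*}=\sum_{i<t}Q(t,i)\zeta_i.$$
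By ergodicity and the positivity of $\gamma$, we have $0<b_t<1$ almost surely. One can view $Q(t,\cdot)$ as the law of a randomly chosen parent of a discovery at time $t$.

*Step 1: an inequality between a discovery and its parent.* Let $\mathcal E$ be generated by all the pairs $(R_i^*,B_i)$, $i\in\mathbb Z$. Since $R^*$ solves the recursion, $\mathcal E$ is contained in the sigma-field generated by $\mathcal F_{t-1}$, $R_t^*$, $B_t$ and $(P_i)_{i>t}$. Given this larger field, and on $\{R_t^*=1\}$, the probability that $\zeta_t=1$ is $\bar G(b_tx_t^*)/\bar G(x_t^*)$.

For $x>0$, the function $b\mapsto\bar G(bx)/\bar G(x)-b$ is concave on $[0,1]$ and vanishes at both endpoints. It is therefore at least $c(x)\,b(1-b)$, where $c(x)\ge0$ is its value at $1/2$. Moreover, $c(x)=0$ only if $\bar G$ is linear on $[0,x]$.

Set $z_t=\mathbb E[\zeta_t\mid\mathcal E]$ and $w_t=R_t^*c(x_t^*)\,\mathbb E[b_t(1-b_t)\mid\mathcal E]$. Since $Q$ is $\mathcal E$-measurable,
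$$z_t\ge\sum_{i<t}Q(t,i)z_i+w_t\qquad\text{on }\{R_t^*=1\}.$$
Given $\mathcal E$, let $V_0>V_1>\cdots$ be a Markov chain on the rejection times of $R^*$, with transition kernel $Q$. Iterating the inequality shows that $\sum_kw_{V_k}$ has conditional mean at most one.

*Step 2: the chain cannot avoid a set of positive density.* Suppose that $\Pr(w_0>\varepsilon)>0$, and let $D=\{t:w_t>\varepsilon\}$. Call $u$ *good* if $|D\cap(u-k,u]|\ge\delta k$ for all $k\ge1$. By the ergodic theorem, each $u\in D$ is good for some $\delta>0$. We can therefore fix $\delta>0$ such that, almost surely, there are good points arbitrarily far in the past.

If $u$ is good and $v>u$, summation by parts and the monotonicity of $K$ give
$$\sum_{i\le u}K(i,v)\mathbf 1_D(i)\ge\delta\sum_{i\le u}K(i,v).$$
So when the chain first enters $(-\infty,u]$, it lands in $D$ with probability at least $\delta$. From every state it thus visits $D$ later with probability at least $\delta$. By Lévy's zero-one law it visits $D$ infinitely often, which contradicts Step 1. Hence $w_0=0$ almost surely.

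*Step 3: excluding linearity.* Since $0<b_0<1$ and $\Pr(R_0^*=1\mid\mathcal F_{-1})>0$, it follows that $\bar G$ is almost surely linear on $[0,x_0^*]$. But any number of consecutive rejections has positive probability.

For SAFFRON, enough consecutive rejections give $x_0^*>\lambda$, and $\bar G$ is not linear on such an interval. For LORD, they bring $x_0^*$ arbitrarily close to $\alpha$, so $G$ is linear on $[0,\alpha]$. Then (3) gives $\rho=G(\alpha)\rho$, which is impossible because $\rho>0$ and $G(\alpha)<1$. ∎

### 5.2 Proof of Theorem 1(b)–(d)

Call a binary sequence $R$ with $R_i=0$ for $i\le0$ an *approximate run* if
$$R_t=\mathbf 1\{P_t\le\bar\lambda\wedge(x_t(R)+e_t)\}$$
for all large $t$, where $e_t\to0$. The algorithm (1) is an approximate run, and so is the run seeded at $0$ when restricted to positive times.

**Lemma 1.** *Let $\zeta\ne0$ be stationary with $\zeta\le\Psi\zeta$, if such a process exists. Almost surely, the following hold for every approximate run $R$.*

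*(i) The set $\{t:R_t>R_t^*\}$ has density zero, and $(x_t(R)+e_t-x_t(R^*))_+$ tends to zero in Cesàro mean. This part does not require $\zeta$.*

*(ii) If $R_t\ge\zeta_t$ for all $t\ge1$, then $\{t:R_t\ne R_t^*\}$ has density zero.*

*Proof.* Let $\xi$ be stationary, and suppose that $\{R_t>\xi_t\}$ has density zero. For every $L$,
$$(x_t(R)-x_t(\xi))_+\le\sum_{i=t-L}^{t-1}(R_i-\xi_i)_++\sum_{i<t-L}K(i,t).$$
The Cesàro means of the first sum tend to zero. Those of the second tend to its expectation, which vanishes as $L\to\infty$. Hence $(x_t(R)+e_t-x_t(\xi))_+\to0$ in Cesàro mean.

Fix $\varepsilon>0$. Outside a set of density zero, $R_t>(\Psi\xi)_t$ now forces $P_t$ to lie within $\varepsilon$ above $\bar\lambda\wedge x_t(\xi)$. By the ergodic theorem, such times have density at most $G(\varepsilon)$. Therefore $\{R_t>(\Psi\xi)_t\}$ has density zero. The same argument applies with the inequalities reversed.

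For (i), start from $\xi=\mathbf 1$, iterate, and use $\Psi^k\mathbf 1\downarrow R^*$. For (ii), start from $\xi=\zeta$ with the inequalities reversed. The iterates $\Psi^k\zeta$ increase to a nonzero stationary process. It is a fixed point of $\Psi$, because $P_t$ has a continuous law and is independent of $\mathcal F_{t-1}$. By Theorem 1(a), it equals $R^*$. ∎

If $\rho=0$, part (b) follows from Lemma 1(i). We claim that under (B), and under (A) with $\alpha>\alpha_c$, we have $\rho>0$ and a seeded run has density $\rho$ with some probability $q>0$.

*The claim under (A).* Choose $\alpha'\in(\alp_c,\alpha)$, where $\alp_c$ denotes the critical level $\alpha_c$, and let $\zeta$ be the stationary run at level $\alpha'$. It has density $\rho'>0$ and satisfies $\zeta\le\Psi\zeta$.

For large $t$, the strong law gives at least $d(t-i)/2$ ticks in $(i,t)$, simultaneously for all $i\le0$. Thus $\sum_{i\le0}K(i,t)\le Ct^{1-s}$. For every fixed $\delta\in(0,1)$, the process $\zeta$ has $(\rho'+o(1))\delta t$ rejections in $[t-\delta t,t)$, so eventually
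$$\sum_{1\le i<t}K(i,t)\zeta_i\ge c\rho'(\delta t)^{1-s}.$$
Since $s>1$ and $\delta$ is arbitrary, there is a deterministic $T$ such that, with positive probability,
$$\alpha'\sum_{i\le0}K(i,t)\le(\alpha-\alpha')\sum_{1\le i<t}K(i,t)\zeta_i\qquad\text{for all }t>T.\tag{4}$$

Replace $P_1,\dots,P_T$ by independent copies, and let $R$ be the run seeded at $0$ on the new stream. With positive probability, (4) holds for the old stream and all $T$ copies are at most $\bar\lambda\wedge\theta\alpha\gamma_1$. On this event, $R$ rejects at times $1,\dots,T$, and its kernel is at least $K$. Induction using (4) gives $R_t\ge\zeta_t$ for all $t\ge1$. Since $R$ is also an approximate run for the old stream, Lemma 1(ii) proves the claim.

*The claim under (B).* Let $\zeta^{[n]}$ start with a rejection at time $-n$, and thereafter use the level $\bar\lambda\wedge\alpha K(v,t)$, where $v$ is its latest rejection. This is a renewal process. A gap exceeds $k$ with probability at most
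$$\prod_{j\le k}\big(1-\bar G(\theta\alpha\gamma_j)\big)=O(k^{-2}),$$
so the mean gap is finite.

By induction, $\zeta^{[n+1]}\le\zeta^{[n]}$ from time $-n$ onward. The limit $\zeta$ is stationary, and it is nonzero by the elementary renewal theorem. If $\zeta_t=1$, then $P_t>0$ forces the latest rejection of $\zeta^{[n]}$ before $t$ to stabilize as $n\to\infty$. Hence $\zeta\le\Psi\zeta$. The run seeded at $0$ contains $\zeta^{[0]}\ge\zeta$, so Lemma 1(ii) proves the claim. Finally, $\alpha_t\ge\bar\lambda\wedge\theta W_0\gamma_t$, and the second Borel–Cantelli lemma gives $\Pr(\mathcal S)=1$.

*Conclusion.* Let $E$ be the event that $\liminf_n|\mathcal R(n)|/n\ge\rho$. By the claim, $\Pr(E\mid\mathcal F_{\tau_j})\ge q$ on $\{\tau_j<\infty\}$ for every $j\ge2$. Hence $\Pr(\mathcal S)>0$, and Lévy's zero-one law shows that $E$ holds almost surely on $\mathcal S$. Together with Lemma 1(i), this means that on $\mathcal S$ the algorithm agrees with $R^*$ outside a set of density zero. The stated limits follow from the ergodic theorem for $R^*$ and the null indicators, and from (3). ∎

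### 5.3 A finite criterion for survival

The next lemma shows that sufficient growth on one time scale propagates to all larger scales. Let $N(t)$ be the number of rejections in $(0,t]$ made by the run seeded at $0$.

**Lemma 2.** *Suppose that $\gamma_j\ge c_0j^{-s}$ with $s>1$, and that*
$$G(\delta u)\ge c_1\delta^{m'}G(u)\qquad\text{for all }\delta,u\in(0,1],\tag{5}$$
*where $m'>0$ and $(s-1)m'<1$. For each $q\in(0,1/2]$ there is an $M$ with the following property. If some integers $\ell,n\ge1$ satisfy*
$$\Pr\{N(\ell)\ge n\}\ge2q\qquad\text{and}\qquad\ell\,G(n\ell^{-s})\ge M,\tag{6}$$
*then $\Pr(\mathcal S)>0$ and $\rho\ge q/(2\ell)$. The constant $M$ depends only on $q$, $s$, $m'$, $c_1$ and a positive lower bound $c_2$ for $\bar\lambda\wedge\theta\alpha c_0$.*

*Proof.* For an integer $b\ge16/q^2$, set $b_k=2^kb$, $\ell_0=\ell$, $n_0=n$, and
$$\ell_{k+1}=(2b_k+1)\ell_k,\qquad n_{k+1}=\frac{qb_k}4\,n_k,\qquad h_k=c_2n_k(3\ell_{k+2})^{-s}.$$
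The numbers $n_k$ increase to infinity and satisfy $n_k\le\ell_k$. A seeded run with at least $n_k$ rejections among its last $3\ell_{k+2}$ tests has level at least $h_k$.

Put $M_k=\ell_kG(n_k\ell_k^{-s})$. By (5),
$$M_{k+1}\ge c\,b_k^{1-(s-1)m'}M_k,\qquad\ell_kG(h_k)\ge c\,b_k^{-2sm'}M_k,$$
where $c$ depends only on the listed parameters. Choose $b$ so large that $M_{k+1}\ge4^{sm'}M_k$ for every $k$. We can then choose $M$ so large that
$$\ell_kG(h_k)\ge1\qquad\text{for every }k.\tag{7}$$

*Growth.* Call a time $u$ *$k$-fertile* if the run seeded at $u$ makes at least $n_k$ rejections in $(u,u+\ell_k]$. Let $q_k$ be the probability of this event, so that $q_0\ge2q$. Call an interval of length $2\ell_k$ a *$k$-success* if its first half contains a time $u$ with $P_u\le h_k$, and the first such time is $k$-fertile. This depends only on the $p$-values in the interval. A seeded run whose level is at least $h_k$ throughout a $k$-success makes at least $n_k$ rejections there.

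Suppose that $q_k\ge q$. By (7), a $k$-success has probability at least $q/2$. By Chebyshev's inequality, $b_k$ disjoint intervals include at least $qb_k/4$ successes, except with probability $8/(qb_k)$. If this happens for the $b_k$ intervals that tile $(\ell_k,\ell_{k+1}]$, and $0$ is $k$-fertile, then $0$ is $(k+1)$-fertile. Therefore
$$q_{k+1}\ge q_k-\frac8{qb_k}.$$
These losses sum to $16/(qb)\le q$, so $q_k\ge q$ for all $k$. In particular, the seeded run survives with probability at least $q$.

*Positive density.* Fix $t\ge3\ell_1$, and choose $k$ with $3\ell_{k+1}\le t<3\ell_{k+2}$. The intervals
$$J_i=(t-2\ell_{i+1},\,t-\ell_{i+1}],\qquad i=k,k-1,\dots,0,$$
are disjoint, occur in this order, and lie after $\ell_k$. Each $J_i$ contains $b_i$ disjoint intervals of length $2\ell_i$. So with probability at least $q(1-q)$, the time $0$ is $k$-fertile and every $J_i$ contains an $i$-success.

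On this event, the run seeded at $0$ has level at least $h_k$ on $J_k$, and makes at least $n_k$ rejections there. These keep its level at least $h_{k-1}$ on $J_{k-1}$, and so on. Its level at time $t$ is thus at least $h_0$. By (7), it rejects at $t$ with probability at least $q/(2\ell)$. Lemma 1(i) and Fatou's lemma now give $\rho\ge q/(2\ell)$. ∎

Since $\Pr\{N(\ell)\ge1\}\ge1-\exp(-c_2\ell G(\ell^{-s}))$, we may take $n=1$ and $q=1/4$. This gives a constant $M'$, depending on the same parameters, such that
$$\ell\,G(\ell^{-s})\ge M'\quad\Longrightarrow\quad\Pr(\mathcal S)>0\ \text{ and }\ \rho\ge\frac1{8\ell}.\tag{8}$$

For a bound in the other direction, split $x_0(R^*)$ according to whether the index of $\gamma$ is at most $\ell$. Apply subadditivity to the first part and Jensen's inequality to the second. The calculation behind (3) gives, for $1\le\ell\le\infty$,
$$\rho\le\Lambda_\ell\,\rho+G\Big(\frac{\alpha\rho}{\bar\pi}\sum_{j>\ell}\gamma_j\Big),\qquad\Lambda_\ell=\frac1d\sum_{j\le\ell}G(\theta\alpha\gamma_j).\tag{9}$$
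In particular, $\Lambda_\infty<1$ implies $\rho=0$.

### 5.4 Proof of Theorem 2

We have $\pi_1F\le G\le F$. Potter's bounds for regularly varying functions [4, Theorem 1.5.6] therefore give, for any $0<m''<m<m'$,
$$c\,\delta^{m'}\le\frac{G(\delta u)}{G(u)}\le C\delta^{m''}\qquad\text{for all }\delta,u\in(0,1].\tag{10}$$
If $s<1/m$, this implies (B), so part (a) follows from Theorem 1.

*What survival requires.* Consider the run seeded at $0$. For its state $y$, put $I=\sum_jG(y_j)$. The conditional probability of no further rejection is
$$\prod_j\big(1+\bar G(y_j)/d\big)^{-1}\ \text{ for SAFFRON},\qquad\prod_j\big(1-G(y_j)\big)\ \text{ for LORD}.$$
For LORD, $G(y_j)\le G(\alpha)<1$. Both products are thus at least $e^{-CI}$. By Lévy's zero-one law, $I\to\infty$ almost surely on survival.

Let $\xi_0=1$, and let $\xi_i$ count the rejections after tick $i-1$, up to and including tick $i$. Just after tick $k$, the state satisfies $y_j\le\sum_{i\le k}\xi_i\gamma_{k-i+j}$. Put $z=\ell^{-s}\sum_{i\le2\ell}\xi_i$. The average of $y_j$ over $k\in(\ell,2\ell]$ is then at most
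$$z\ell^{s-1}(\gamma_j+\dots+\gamma_{j+\ell-1})\le Cz\min\{(\ell/j)^{s-1},(\ell/j)^s\}.$$
By Jensen's inequality, survival implies that, almost surely,
$$\sum_{j\ge1}G\big(Cz\min\{(\ell/j)^{s-1},(\ell/j)^s\}\big)\to\infty\qquad\text{as }\ell\to\infty.\tag{11}$$

*Part (c).* The first $2\ell$ ticks take $O(\ell)$ tests, so $z=O(\ell^{1-s})$. The sum in (11) is then at most $\sum_jG(Cj^{1-s})$, which is finite when $(s-1)m>1$. Survival therefore has probability zero.

*Part (b).* Choose $m'$ and $m''$ in (10) with $(s-1)m'<1<sm''$. For large $\ell$, the sum in (11) is at most
$$CG(z)\Big(\sum_{j\le\ell}(\ell/j)^{(s-1)m'}+\sum_{j>\ell}(\ell/j)^{sm''}\Big)\le C\ell\,G(z).$$
Take $\ell=\lfloor dt/4\rfloor$, so that tick $2\ell$ eventually precedes time $t$. We obtain
$$t\,G\big(N(t)t^{-s}\big)\to\infty\qquad\text{almost surely on survival}.\tag{12}$$

Suppose that the seeded run survives with probability $3q>0$. Choose $M$ in Lemma 2 so that it works for all levels in $[\alpha/2,\alpha]$. By (12), both inequalities in (6) hold strictly for some $\ell$ and $n$. The $p$-values have a continuous law, so $\Pr\{N(\ell)\ge n\}$ is continuous in $\alpha$. Thus (6) also holds at a slightly smaller level, which gives $\alpha>\alpha_c$. Conversely, $\alpha>\alpha_c$ implies $\Pr(\mathcal S)>0$ by Theorem 1.

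Since $sm>1$, we have $\sum_jG(\gamma_j)<\infty$. The initial value of $I$ is therefore finite, so $\Pr(\mathcal S)<1$. Also $\Lambda_\infty\to0$ as $\alpha\to0$, so (9) gives $\alpha_c>0$.

Finally, let $G_L(u)=\pi_0u+\pi_1F(Lu)$. Since $\pi_1F(Lu)\le G_L(u)\le F(Lu)$, condition (5) holds uniformly in $L\ge1$. Fix $\alpha$ and an integer $\ell>M'/\pi_1$. For all large $L$, (8) applies, and so $\alpha_c<\alpha$.

In all three cases, $\Pr(\mathcal S)>0$ implies that $\rho>0$ and that (A) or (B) holds. The last assertion now follows from Theorem 1. ∎

### 5.5 Proof of Theorem 3

Let $\sigma y=(y_2,y_3,\dots)$ and $\Delta_uf(y)=f(y+u)-f(y)$. One test of SAFFRON, with the full reward for a rejection, has the transition operator
$$\mathsf Tf(y)=f(y)+\bar G(y_1)\,\Delta_{\theta\alpha\gamma}f(y)+d\,\big(f(\sigma y)-f(y)\big).$$
Let $\mathcal C$ consist of the bounded continuous functions $f$ on $[0,\infty)^{\mathbb N}$ such that, for every $u\ge0$, the function $\Delta_uf$ is nonnegative and coordinatewise non-increasing. For $f\in\mathcal C$, the map $r\mapsto f(y+r\gamma)$ is concave. Hence $r^{-1}\Delta_{r\gamma}f(y)$ is non-increasing in $r$.

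**Lemma 3.** *The operator $\mathsf T$ maps $\mathcal C$ into itself.*

*Proof.* Put $v=\theta\alpha\gamma$ and $g(y)=\bar G(y_1)/G(\lambda)$. Then $g\in\mathcal C$ takes values in $[0,1]$, and
$$\mathsf Tf=d\,f\circ\sigma+(1-d)h,\qquad h=f+g\,\Delta_vf.$$
Clearly $f\circ\sigma\in\mathcal C$. For $h$, we have
$$\Delta_uh(y)=\big[(1-g(y))\Delta_uf(y)+g(y)\Delta_uf(y+v)\big]+\Delta_ug(y)\,\Delta_vf(y+u).$$
The last term is a product of nonnegative non-increasing functions. The bracket is an average of two such functions, and its weight on the smaller one grows with $y$. So $\Delta_uh$ is nonnegative and non-increasing. ∎

*Comparing the stationary levels.* Let $\mathsf T'$ be the operator of the competing algorithm, and let $\nu$ be the law of the state of its stationary run. We show that, for some constant $c>0$,
$$\mathsf Tf-f\ge c\,(\mathsf T'f-f)\qquad\nu\text{-almost surely, for every }f\in\mathcal C.\tag{13}$$

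For part (a), write
$$\frac{\mathsf Tf-f}{d}=\bar G(y_1)\cdot\frac1{\bar\pi}\cdot\frac{\Delta_{\theta\alpha\gamma}f}{\theta}+f\circ\sigma-f.$$
All three factors in the product are nonnegative and non-decreasing in $\lambda$. This proves (13).

For part (b), the states of LORD satisfy $\sigma y\le y$ and $y_1\le\beta\le\lambda$. Therefore
$$\begin{aligned}\mathsf T'f(y)-f(y)&=G(y_1)\big(f(\sigma y+\beta\gamma)-f(y)\big)+(1-G(y_1))\big(f(\sigma y)-f(y)\big)\\&\le\frac\beta{\theta\alpha}\,G(y_1)\Delta_{\theta\alpha\gamma}f(y)+(1-G(\beta))\big(f(\sigma y)-f(y)\big),\end{aligned}$$
where we used $\beta\ge\theta\alpha$. Multiplying by $c=d/(1-G(\beta))$ and applying (2) proves (13).

Since $\nu$ is invariant for $\mathsf T'$, inequality (13) gives $\nu(\mathsf Tf)\ge\nu(f)$. By Lemma 3, $\nu(\mathsf T^kf)\ge\nu(f)$ for all $k$. Take $f(y)=\varphi(\lambda\wedge y_1)$. The chain with operator $\mathsf T$, started from $\nu$, produces an approximate run. Lemma 1(i) and Fatou's lemma therefore give
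$$\mathbb E\varphi(A')\le\nu(f)\le\limsup_n\frac1n\sum_{k<n}\nu(\mathsf T^kf)\le\mathbb E\varphi(A).$$

*Comparing the total numbers of discoveries.* Normalize the state as $z=y/(\theta\alpha)$ for SAFFRON and $z=y/\beta$ for LORD. All the algorithms then start from $z=w\gamma$, where $w=W_0/\alpha$. The first rejection adds $(1-w)\gamma$, later rejections add $\gamma$, and a tick applies $\sigma$.

Delete the tests at which SAFFRON neither rejects nor ticks. At each remaining step, its odds of rejecting are
$$\min\Big\{\frac{G(\lambda)}{1-G(\lambda)},\ \frac{G(\theta\alpha z_1)}{\theta\bar\pi}\Big\}.\tag{14}$$
These odds are non-decreasing in both $z_1$ and $\lambda$. For LORD, $z_1\le1$ and the odds of rejecting are at most $G(\beta z_1)/(1-G(\beta))$. By (2) and concavity, this is at most (14).

Couple the two chains step by step, using common uniform variables. As long as $z\ge z'$, every rejection of the competitor is matched. The inequality $z\ge z'$ is preserved, because $\sigma z'\le z'$ and the dominating chain receives its reduced first reward no later than the competitor. Its total number of discoveries is therefore at least as large.

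Finally, let $\lambda\ge\alpha$ and $\beta=\alpha/(1+\alpha)$. The first condition in (2) is immediate. The second follows from $\bar\pi\le(1-G(\beta))/(1-\beta)$, which holds by concavity. ∎

### 5.6 Proof of Proposition 1

By (3) and Jensen's inequality, $\bar\pi\,\mathbb EA\le\alpha\rho\le\alpha G(\mathbb EA)$. Thus $\mathbb EA\le t^*$, and $\mathrm{Pow}\le F(\mathbb EA)\le F(t^*)$. If $\rho>0$, then $A$ is positive, but it is arbitrarily small after enough ticks without a rejection. So $A$ is not constant, which gives the strict inequality.

Now let $\gamma$ satisfy (B). Since $j\gamma_j\to0$, we have $G(u)/u\to\infty$ as $u\to0$. Hence $\alpha G(u)>\bar\pi u$ for all $u\in(0,t^*)$. Fix such a $u$, and choose $\varepsilon>0$ with $(1-2\varepsilon)\alpha G(u)>\bar\pi u$. Consider the sequences
$$\gamma_j^{(L)}=\varepsilon\gamma_j+\frac{1-\varepsilon}L\,\mathbf 1\{j\le L\},$$
which satisfy (B). For every $L$, the stationary run contains the stationary run for $\gamma$ at level $\varepsilon\alpha$, which is nonzero.

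The last $L$ values of the clock cover $(1+o_P(1))L/d$ tests as $L\to\infty$. If a fraction at least $r-o_P(1)$ of these tests are rejections, then
$$x_0(R^*)\ge(1-\varepsilon)\alpha r/\bar\pi-o_P(1).$$
By the ergodic theorem for the smaller run, $\Pr\{x_0(R^*)<v\}\to0$ for some $v>0$.

Whenever this holds for some $v\le u$, stationarity and the law of large numbers allow $r=G(v)$. Since $G(v)/v\ge G(u)/u$, it then holds with $v$ replaced by $(1+\varepsilon)v$. After finitely many steps, $\Pr\{A\ge u\}\to1$. Letting $u\uparrow t^*$ completes the proof. ∎

### 5.7 Proof of Theorem 4

The function $F(u)=\Phi(\Phi^{-1}(u)+\mu)$ is concave and has index one, so part (a) is Theorem 2(c). Let $1<s<2$. Condition (5) holds with $c_1=m'=1$, so $M$ and $M'$ do not depend on $\mu$ or $\pi_1$.

*Part (b).* Lowering $p$-values can only add rejections to a seeded run. The set of $\mu$ with $\Pr(\mathcal S)>0$ is therefore closed upward. It is open, because survival implies (6) with strict inequalities, and both quantities in (6) are continuous in $\mu$. It contains all large $\mu$, by (8) with a fixed $\ell>M'/\pi_1$. It excludes all small $\mu$, because $\Lambda_\infty\to\alpha<1$ as $\mu\to0$. The remaining assertions follow from Theorem 2(b).

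*Part (c).* We use the bounds $c\,e^{-z^2/2}/(1+z)\le\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$. For $Z\sim N(\mu,1)$, they give
$$\sum_jF(j^{-s})\le\mathbb E\big[\Phi(-Z)^{-1/s}\big]\le C\,\mathbb E\big[(1+|Z|)e^{Z^2/(2s)}\big]\le C(1+\mu)e^{\mu^2/(2(s-1))}.$$
Since $d\ge\theta\pi_0$, it follows that
$$\Lambda_\infty\le\alpha+C\pi_1(1+\mu)e^{\mu^2/(2(s-1))}.$$
In the other direction, take $z=s\mu/(s-1)$ and $\ell=\lfloor\Phi(-z)^{-1/s}\rfloor$. Then
$$\ell\,G(\ell^{-s})\ge\pi_1\ell\,\Phi(\mu-z)\ge\frac{c\,\pi_1}{1+\mu}\,e^{\mu^2/(2(s-1))}.$$

Let $\mu_0=\sqrt{2(s-1)\log(1/\pi_1)}$ and fix $\varepsilon>0$. At $\mu=\mu_0-\varepsilon$, the first bound tends to $\alpha$, so (9) and Theorem 2 give $\Pr(\mathcal S)=0$. At $\mu=\mu_0+\varepsilon$, the second bound diverges, so (8) gives $\Pr(\mathcal S)>0$.

*Part (d).* By the same tail bounds, uniformly over integers $\ell=\pi_1^{-v}$ with $v$ bounded,
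$$\pi_1\ell F(\ell^{-s})=\pi_1^{\eta(v)+o(1)},\qquad\eta(v)=1-v+(\sqrt{sv}-\sqrt r)_+^2.$$
Solving a quadratic in $\sqrt v$ shows that $\eta>0$ on $[0,\kappa)$, and that $\eta<0$ just above $\kappa$. Applying (8) just above $\kappa$ gives $\rho\ge\pi_1^{\kappa+o(1)}$.

Now take $\ell=\lfloor\pi_1^{-v}\rfloor$ with $0<v<\kappa$. Then $\pi_1\sum_{j\le\ell}F(j^{-s})\to0$, so $\Lambda_\ell\le\alpha+o(1)$. Also $\ell G(\ell^{-s})\to0$. By (9) and concavity,
$$(1-\alpha-o(1))\rho\le G(C\rho\ell^{1-s})\le C\max(\rho,1/\ell)\cdot\ell G(\ell^{-s}).$$
This forces $\rho\le1/\ell$ eventually, so $\rho=\pi_1^{\kappa+o(1)}$. Finally, $\pi_1\mathrm{Pow}=\rho-\pi_0\mathbb EA$ lies between $(1-\alpha)\rho$ and $\rho$. ∎

## 6 Conclusion

LORD and SAFFRON obey a law of large numbers, as their offline counterparts do, but the limit is multiplied by the indicator of survival. Survival is governed by a phase transition that depends on the tail of the spending sequence. For a common sequence, SAFFRON improves with $\lambda$ in the long run and dominates LORD under condition (2).

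Our results assume i.i.d. hypotheses and a concave alternative distribution, and they give no rate of convergence. We have not determined the phases at the boundary exponents $s=1/m$ and $s=1+1/m$, or proved the law of large numbers outside conditions (A) and (B) and the cases of Theorem 2. Monotone alpha-investing, in which $\lambda_t=\alpha_t$, is also not covered, because its clock depends on its own decisions.
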